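\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Rwf}{R_{\mathrm{wf}}}
\newcommand{\Dwf}{D_{\mathrm{wf}}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Rate Distortion for Nonlinear Model Compression:\\ A Dimension-Free Limit and a Polynomial-Time Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many methods for compressing a neural network replace the error in its output by a quadratic form in the weights, given by the weight importance (Fisher) matrix. For linear models with Gaussian weights, water-filling over this matrix gives the rate distortion function exactly. For nonlinear models the quadratic form is only a local approximation, and it is not clear that it says anything about compressors that merge neurons, exploit symmetries or distill.

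We prove that it governs all compressors. If a model is a polynomial of degree $k$ in its Gaussian weights, then at every rate the optimal distortion is between $1/(ek^2)$ and $e^{O(k^2)}$ times the water-filling value. The constants do not depend on the number of weights, the architecture or the data. We then give a polynomial-time code that reaches this limit, up to constants of the same kind and a factor $1+\epsilon$ in rate plus a logarithmic overhead. The code alternates noisy retraining with random quantization, and its guarantee needs no convexity or mixing assumption. Both results extend to networks of any fixed depth and arbitrary widths. At distortion $D$ the losses are polylogarithmic in $1/D$ for smooth activations and polynomial for ReLU, where a polynomial gap between the true limit and water-filling does occur.
\end{abstract}

\section{Introduction}

The cost of storing and serving a neural network is largely the cost of its weights. Compression methods from optimal brain surgeon \citep{hassibi} to GPTQ \citep{frantar} decide where to spend bits by means of a quadratic approximation of the damage done by changing the weights.

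\citet{gao} asked how many bits any method must spend, and posed the question as a rate distortion problem whose distortion is the error in the function computed. They solved it for linear regression with independent Gaussian weights, where the answer is a weighted water-filling. For nonlinear models they proposed to reuse this solution, with the data covariance replaced by a \emph{weight importance matrix} $I_w$ that comes from a Taylor expansion. They justified the resulting pruning and quantization objective for a single ReLU unit.

Two questions remain. The first is whether $I_w$ determines the fundamental limit of a nonlinear model. There is reason for doubt in both directions. Distant weights can compute nearly the same function, so a global method might do much better than the local picture predicts. On the other hand, the important directions of $I_w$ move with $w$, and the decoder does not know them. Describing them can cost far more than the water-filling budget, so the prediction might not be achievable. The second question is whether the limit, whatever it is, can be reached efficiently.

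This paper answers both questions for Gaussian weights and squared error. Let $D(R)$ be the optimal distortion at rate $R$, and let $\Dwf(R)$ be the result of water-filling over the eigenvalues of $I_W$. For every model of degree $k$ in its weights we prove
\begin{equation}\label{eq:main}
\frac{1}{ek^2}\,\Dwf(R)\;\le\; D(R)\;\le\; e^{91k^2}\,\Dwf(R)\qquad\text{for all }R\ge0 .
\end{equation}
No limit is taken and no dimension appears. In particular \eqref{eq:main} holds far below one bit per weight, where the decoder learns almost nothing about the weights and a Taylor expansion is of no use. On the algorithmic side, we show that alternating retraining with quantization attains a bound of the same form in polynomial time. Its output is a weight vector for the original architecture.

The paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup} defines the two rate distortion functions that we compare.
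\item Section~\ref{sec:poly} states the lower bound and achievability for polynomial models.
\item Section~\ref{sec:algo} presents the polynomial-time code.
\item Section~\ref{sec:nets} treats deep networks with smooth and ReLU activations, and gives examples that limit possible improvements.
\end{itemize}
The proofs are in the appendices.

\section{Related work on the limits of model compression}\label{sec:related}

Information-theoretic work after \citet{gao} has mostly concerned linear maps or surrogate distortions. \citet{isik} bound the output error by a distance between weights and solve the problem for that distance. \citet{op24} find the exact limit for multiplying separately encoded Gaussian matrices. Quantization of a layer under a fixed quadratic form is studied by \citet{op26}, \citet{harbuzova} and \citet{birnick}. \citet{koike} shows empirically that searching among nearly equivalent weights saves bits.

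For nonlinear models, the closest classical results are asymptotic. \citet{lz99} treat locally quadratic distortions as $D\to0$, and \citet{clarke} relate mutual information to the Fisher determinant as the sample size grows. Both fix the dimension and assume nondegeneracy. Covering bounds for polynomial images \citep{yomdin} and for networks \citep{ou} are worst-case and depend on the dimension. The nonasymptotic information bounds of \citet{aras} are one-sided and use the Fisher information averaged over the prior. Example~\ref{ex:avg} shows that such averaging can lose a factor proportional to the number of weights.

Our lower bound rests on an anticoncentration inequality for polynomial maps. The scalar theory is due to \citet{carbery}. \citet{kosov} give vector versions that are free of the input dimension, and \citet{bhaskara} derive anticoncentration from large singular values of the Jacobian. Lemma~\ref{lem:area} involves the whole spectrum, is free of both dimensions, and has the best constant.

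Achievability uses the I-MMSE formula \citep{guo} along the stochastic localization of \citet{eldan}, in the form given by \citet{elalaoui}, together with a matrix-weighted van Trees inequality as in \citet{gill}. The new step is the construction of the matrix weight. Our code also has several ancestors. \citet{havasi} alternate retraining with random coding, and \citet{theis} transmit a Gaussian diffusion step by step. \citet{chaudhari} average noisy iterates around a moving centre. Rejection sampling in blocks cut by a likelihood threshold follows \citet{barak}, and \citet{liu} analyze Markov chains that have not mixed through their Dirichlet forms. We know of no earlier guarantee that compares an efficient compressor for general nonlinear models with the rate distortion function.

\section{Rate distortion theory for nonlinear models}\label{sec:setup}

Rates are in nats. We write $|\cdot|$ for Euclidean, Hilbert and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random quantity. The standard Gaussian measure is $\gamma$. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise.

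\subsection{Rate and distortion}

A model $f_w$ and a data distribution $P_X$ define a map $F(w)=f_w$ from $\R^m$ to the Hilbert space $L^2(P_X)$, with $|f-g|^2=\E_X|f(X)-g(X)|^2$. The weights $W$ are Gaussian. Any mean and covariance can be absorbed into $F$, so we take $W\sim\gamma$.

\begin{definition}
$R(D)=\inf\{I(W;\hat F):\E|F(W)-\hat F|^2\le D\}$.
\end{definition}

Here $\hat F$ is an arbitrary function, so the decoder may change the architecture. Every prefix code with distortion $D$ has expected length at least $R(D)$, with or without shared randomness. \citet{gao} require $\hat F=F(\hat W)$. This costs at most a factor $2$ in distortion, since $\hat W$ can be drawn from the law of $W$ given $\hat F$.

A model has \emph{degree $k$} if $F$ is a polynomial of degree at most $k$ in $w$, where $k\ge1$. Its dependence on the input is unrestricted. Examples are low-rank factorizations, deep linear networks, tensor networks, linear attention and networks with polynomial activations, with any weight sharing. The range of such an $F$ spans a finite-dimensional space, which we identify with $\R^n$.

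\subsection{Water-filling over the weight importance matrix}

Let $J(w)$ be the derivative of $F$. The weight importance matrix is
\[
I_w=J(w)^TJ(w)=\E_X\big[\nabla_wf_w(X)\,\nabla_wf_w(X)^T\big].
\]
Denote the eigenvalues of $I_W$ by $s_1,\dots,s_m$. They are random.

\begin{definition}
For $0<D<\E\tr I_W$, choose the water level $\mu$ so that $D=\E\sum_i\min\{\mu,s_i\}$, and set
\[
\Rwf(D)=\frac12\,\E\sum_{i=1}^m\log^+\frac{s_i}{\mu}.
\]
For larger $D$, set $\Rwf(D)=0$.
\end{definition}

The functions $D(R)$ and $\Dwf(R)$ in \eqref{eq:main} are the inverses of $R(D)$ and $\Rwf(D)$. Let $V\sim\gamma$ be independent of $W$. Reverse water-filling \citep[Theorem 10.3.3]{cover}, applied for each value of $W$ at a common slope, gives
\begin{equation}\label{eq:cond}
\Rwf(D)=\inf\{I(V;\hat G\mid W):\E|J(W)V-\hat G|^2\le D\}.
\end{equation}
Thus $\Rwf$ is the limit for the linearized model when the decoder is given the Jacobian for free. For linear $F$ it equals $R$. Dividing the distortion of each direction by $a\ge1$ shows that
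\begin{equation}\label{eq:scale}
\Rwf(D)\le \Rwf(aD)+\tfrac m2\log a .
\end{equation}

\section{Lower bound and achievability for polynomial models}\label{sec:poly}

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
For every model of degree $k$ and every $D>0$,
\[
R(D)\ge \Rwf(ek^2D).
\]
\end{theorem}

By \eqref{eq:scale}, no method can save more than $\log k+\frac12$ nats per weight over water-filling. The theorem follows from a geometric inequality, which bounds the Gaussian-weighted area of the graph of a polynomial map.

\begin{lemma}\label{lem:area}
If $F:\R^m\to\R^n$ has degree $k$, then
\[
\E\Big[\det\big(\Id+k^{-2}I_W\big)^{1/2}\,e^{-|F(W)|^2/2}\Big]\le1 .
\]
\end{lemma}

The factor $k^{-2}$ cannot be increased for any $k$. To see this, take $F(w)=a\prod_{j=1}^k(w-j\delta)$ on $\R$, let $a\to\infty$, and then let $\delta\to0$. Both proofs are in Appendix~\ref{app:lower}.

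\subsection{Achievability}

The loss can be put in the distortion, in a factor on the rate, or in an additive cost per weight.

\begin{theorem}\label{thm:upper}
For every model of degree $k$ and every $D>0$,
\begin{enumerate}
\item[(a)] $R(e^{91k^2}D)\le \Rwf(D)$,
\item[(b)] $R(2D)\le 2k^2\,\Rwf(D)$,
\item[(c)] $R(D)\le \Rwf(D)+m\big(\log k+\frac12\log\log(ek)+35\big)$.
\end{enumerate}
\end{theorem}

All three bounds use one test channel, which adds noise to the function:
\begin{equation}\label{eq:channel}
Y=\sqrt\lambda\,F(W)+Z,\qquad Z\sim\mathcal N(0,\Id_n).
\end{equation}
Write $\iota(\lambda)=I(W;Y)$ and $\mmse(\lambda)=\E|F(W)-\E[F(W)\mid Y]|^2$. To bound $\iota$, define for $0<t\le1$
\begin{equation}\label{eq:b}
b(t)=\inf_P\ \E\Big[|P|^2+t|\nabla P|^2+\lambda t\,|J(\Id-P)|^2\Big],\qquad
\cB(\lambda)=\frac12\int_0^1b(t)\frac{dt}{t}.
\end{equation}
The infimum is over symmetric matrix fields $0\preceq P(w)\preceq\Id$ in the Sobolev space $H^1(\gamma)$, and all fields are evaluated at $W$. One may think of $P$ as a soft projection onto the directions that matter at scale $\sqrt t$. The three terms charge for its rank, for how fast it turns, and for what it misses. Note that $b$ is nondecreasing and $b\le m$.

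\begin{lemma}\label{lem:info}
If $F:\R^m\to\R^n$ is locally Lipschitz and $\E\tr I_W<\infty$, then $\iota(\lambda)\le\cB(\lambda)$.
\end{lemma}

Without the middle term of \eqref{eq:b}, the infimum would be $d(\lambda t)$, where
\[
d(\lambda)=\E\sum_i\frac{\lambda s_i}{1+\lambda s_i}
\]
is the effective dimension. However, the minimizer is then a spectral function of $I_w$, and it can turn arbitrarily fast near points where $J$ loses rank. The main step of the proof is that a polynomial model always has a slowly turning substitute.

\begin{lemma}\label{lem:field}
Let $F$ have degree $k$. For every integer $\nu\ge1$, with $\rho=(1+\frac{k-1}{\nu})^2$,
\[
b(t)\le\big(1+4t\nu(\nu-1)\big)\,\rho\,d(\lambda t/\rho).
\]
\end{lemma}

We construct $P$ on a random two-dimensional sphere in weight space, from polynomial vector fields that nearly preserve the function. Averaging over the spheres through a point gains one derivative, which is what \eqref{eq:b} requires. The details are in Appendix~\ref{app:upper}.

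\section{A polynomial-time code for model compression}\label{sec:algo}

A direct implementation of \eqref{eq:channel} would need an exponentially large codebook and a posterior mean. This section avoids both. We assume exact real arithmetic, the ability to evaluate $F:\R^m\to\R^n$, and a public table of independent standard Gaussian vectors.

\subsection{Alternating retraining and quantization}

The inputs are $\lambda>0$, $\epsilon\in(0,1]$ and an integer $H$. Set
\[
\theta=H^{-6},\quad \eta=H^{-8},\quad N=H^{18},\quad T=\lceil\eta^{-1}\log(200H)\rceil,\quad Q=\lceil(2T^2)^{1/\epsilon}\rceil .
\]
Let $M(\xi,\cdot)$ be the density of $\mathcal N(\sqrt\eta\,\xi,(1-\eta)\Id)$ with respect to $\gamma$.

The encoder first draws $Y$ from \eqref{eq:channel} and keeps it private. Its state is a triple $(t,A,\xi)$, initially $(1,0,W)$. The vector $A$ is known to the decoder, and $A+\sqrt t\,\xi$ is the encoder's current weight vector. Given a vector $O\in\R^m$, one \textbf{round} consists of three steps.
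\begin{enumerate}
\item \emph{Retrain.} Let $\mathcal L(\xi)=\frac12|Y-\sqrt\lambda F(A+\sqrt t\,\xi)|^2$. Run $N$ steps of the Metropolis chain of \citet{cotter}, made lazy: propose $\xi^*=\xi\cos\theta+\zeta\sin\theta$ with a fresh $\zeta\sim\gamma$, and accept with probability $\frac12\min\{1,e^{\mathcal L(\xi)-\mathcal L(\xi^*)}\}$. Call the iterates $\xi_1,\dots,\xi_N$.
\item \emph{Select.} Compute the score $q=\frac1N\sum_iM(\xi_i,O)$. Pick an index $i$ with probability proportional to $M(\xi_i,O)$.
\item \emph{Quantize.} Replace $(t,A,\xi)$ by
\[
\Big((1-\eta)t,\ \ A+\sqrt{t\eta}\,O,\ \ \frac{\xi_i-\sqrt\eta\,O}{\sqrt{1-\eta}}\Big).
\]
\end{enumerate}

The \textbf{encoder} performs $T$ rounds, grouped into blocks. For each block it tries up to $QT$ candidates, all starting from the current state. A candidate reads its vectors $O$ from its own part of the public table. It runs until the product $\Pi$ of its scores is at least $Q$ or round $T$ is completed. It is then accepted with probability $\min\{1,\Pi/(2Q)\}$. The encoder records the index and the number of rounds of the first accepted candidate, and continues from that candidate's final state.

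The \textbf{decoder} looks up the chosen vectors $O$, sums them as in step 3, and outputs $\hat W=A+\sqrt t\,W^0$. Here $W^0$ is one more public vector. A leading flag bit tells the decoder to output $W^0$ instead. The encoder sets it if some block accepts no candidate, or if $W^0$ has smaller distortion than $\hat W$.

\subsection{Optimality of the code}

\begin{theorem}\label{thm:algo}
Let $F:\R^m\to\R^n$ be locally Lipschitz with $\Lambda=\|\tr I_W\|_2<\infty$. Suppose that $\mmse(\lambda)\le D$ and $H\ge\max\{100,m,\lambda\Lambda,\Lambda/D\}$. Then the code satisfies
\[
\E|F(W)-F(\hat W)|^2\le5D,\qquad \E[\mathrm{length}]\le(1+\epsilon)\cB(\lambda)+C\epsilon^{-1}\log H .
\]
It uses at most $H^{C/\epsilon}$ evaluations of $F$ and vector operations.
\end{theorem}

The loss $\mathcal L$ is not convex, and the chain may take exponential time to mix. Mixing is not needed. The chain starts in equilibrium, because the true weights are a sample from the posterior given $Y$. The cost of a round depends on the \emph{average} of the iterates, and the field $P$ certifies that this average becomes short in polynomial time. The algorithm never computes $P$ or $I_w$. Appendix~\ref{app:algo} gives the proof.

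\begin{corollary}\label{cor:algo}
Let $F$ have degree $k$ and let $D\le\Lambda$. For a suitable $\lambda$, and with $H$ polynomial in $k$, $m$ and $\Lambda/D$, the code attains any of the three bounds of Theorem~\ref{thm:upper}. The distortion is multiplied by $5$, the rate is multiplied by $1+\epsilon$, and $C\epsilon^{-1}\log H$ nats are added. In particular, it achieves distortion $e^{100k^2}D$ with expected length
\[
(1+\epsilon)R(D)+C\epsilon^{-1}\log H .
\]
\end{corollary}

The last statement compares an efficient code that outputs weights with the best compressor of any kind.

\section{Neural networks and examples}\label{sec:nets}

\subsection{Deep networks of arbitrary widths}

Consider a network with widths $n_0,\dots,n_L$, defined by
\[
h^0=x,\qquad g^l=\frac{W^lh^{l-1}}{\sqrt{n_{l-1}}}+\beta^l,\qquad h^l=\sigma(g^l),\qquad f_w(x)=\frac{g^L}{\sqrt{n_L}} .
\]
All weights and biases are independent standard Gaussians. The distribution $P_X$ is arbitrary subject to $|x|^2\le n_0$. Call $\sigma$ \emph{smooth} if there is an $a\ge1$ with $|\sigma^{(p)}|\le(ap)^{ap}$ for all $p\ge1$. This includes tanh, sigmoid, softplus, GELU and SiLU.

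\begin{theorem}\label{thm:nets}
There is a constant $C$, depending only on $L$ and $\sigma$, such that the following hold for $0<D\le1/16$.
\begin{enumerate}
\item[(a)] If $\sigma$ is smooth and $\ell=(\log(1/D))^C$, then
\[
R(D)\ge\Rwf(\ell D),\qquad R(20D)\le\ell\,\Rwf(D),
\]
and $|R(D)-\Rwf(D)|\le Cm\log\log(1/D)$.
\item[(b)] If $\sigma$ is the ReLU, then
\[
R(D)\ge\Rwf(CD^{1/3}),\qquad R(20D)\le CD^{-4}\,\Rwf(D).
\]
\end{enumerate}
If $P_X$ has finite support, the code of Section~\ref{sec:algo} attains both bounds on $R(20D)$ in the sense of Corollary~\ref{cor:algo}, with $H$ polynomial in $m$ and $1/D$.
\end{theorem}

\subsection{Limits on improvement}

\begin{example}\label{ex:avg}
The matrix $I_W$ cannot be replaced by its mean. Let $F(u,v)=\langle u,v\rangle/\sqrt p$ with $u,v\in\R^p$, and let $D<1$. Then $\E I_W=\Id/p$, and water-filling over this matrix gives rate $p\log(2/D)$. But $F(W)$ is a scalar of variance one, so $R(D)\le\frac12\log(1/D)$.
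\end{example}

\begin{example}\label{ex:cheb}
The exponent $2$ in Theorem~\ref{thm:lower} is optimal. Let $F(w)=T_k(w/\log k)$, where $T_k$ is the Chebyshev polynomial. Then $\lim_{R\to\infty}\Dwf(R)/D(R)=k^{2-o(1)}$ as $k\to\infty$.
\end{example}

\begin{example}\label{ex:relu}
The exponent $1/3$ for ReLU is optimal. Take $L=2$, $n_0=n_2=1$ and $X$ uniform on $[-1,1]$. For small $D$, we have $R(D)\le CD^{-1/3}$ at every width, whereas $\liminf_{n_1\to\infty}\Rwf(D)\ge c/D$.
\end{example}

So for wide ReLU networks the weight importance matrix can overstate the number of bits polynomially. Theorem~\ref{thm:nets} and the last two examples are proved in Appendix~\ref{app:nets}.

\section{Conclusion}

For polynomial models with Gaussian weights, the spectrum of the weight importance matrix determines the optimal distortion at every rate, up to a factor that depends only on the degree. Retraining and quantization reach this limit in polynomial time, and both facts extend to deep networks with losses that do not depend on width. We have not optimized the factor $e^{91k^2}$ or the exponent of the running time, and the code as stated is not practical. Other weight distributions and the KL distortion for classifiers remain open.

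\begin{thebibliography}{99}\small
\bibitem[Aras et al.(2019)]{aras} E. Aras, K.-Y. Lee, A. Pananjady and T. Courtade. A family of Bayesian Cram\'er--Rao bounds, and consequences for log-concave priors. arXiv:1902.08582, 2019.
\bibitem[Barak et al.(2013)]{barak} B. Barak, M. Braverman, X. Chen and A. Rao. How to compress interactive communication. \emph{SIAM J. Comput.} 42, 2013.
\bibitem[Bhaskara et al.(2024)]{bhaskara} A. Bhaskara et al. New tools for smoothed analysis: least singular value bounds for random matrices with dependent entries. arXiv:2405.01517, 2024.
\bibitem[Birnick and Saab(2026)]{birnick} J. Birnick and R. Saab. WaterKron and FlipFlop Hessian: information-theoretically grounded quantization with Kronecker-factored Hessians. arXiv:2609.14706, 2026.
\bibitem[Carbery and Wright(2001)]{carbery} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
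\bibitem[Chaudhari et al.(2017)]{chaudhari} P. Chaudhari et al. Entropy-SGD: biasing gradient descent into wide valleys. \emph{ICLR}, 2017.
\bibitem[Clarke and Barron(1990)]{clarke} B. Clarke and A. Barron. Information-theoretic asymptotics of Bayes methods. \emph{IEEE Trans. Inf. Theory} 36, 1990.
\bibitem[Cotter et al.(2013)]{cotter} S. Cotter, G. Roberts, A. Stuart and D. White. MCMC methods for functions. \emph{Statist. Sci.} 28, 2013.
\bibitem[Cover and Thomas(2006)]{cover} T. Cover and J. Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem[El Alaoui and Montanari(2022)]{elalaoui} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inf. Theory} 68, 2022.
\bibitem[Eldan(2013)]{eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
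\bibitem[Frantar et al.(2023)]{frantar} E. Frantar, S. Ashkboos, T. Hoefler and D. Alistarh. GPTQ: accurate post-training quantization for generative pre-trained transformers. \emph{ICLR}, 2023.
\bibitem[Gao et al.(2019)]{gao} W. Gao, Y.-H. Liu, C. Wang and S. Oh. Rate distortion for model compression: from theory to practice. \emph{ICML}, 2019. arXiv:1810.06401.
\bibitem[Gill and Levit(1995)]{gill} R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem[Guo et al.(2005)]{guo} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory} 51, 2005.
\bibitem[Harbuzova et al.(2026)]{harbuzova} A. Harbuzova, O. Ordentlich and Y. Polyanskiy. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790, 2026.
\bibitem[Hassibi and Stork(1993)]{hassibi} B. Hassibi and D. Stork. Second order derivatives for network pruning: optimal brain surgeon. \emph{NIPS}, 1993.
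\bibitem[Havasi et al.(2019)]{havasi} M. Havasi, R. Peharz and J. M. Hern\'andez-Lobato. Minimal random code learning. \emph{ICLR}, 2019.
\bibitem[Isik et al.(2022)]{isik} B. Isik, T. Weissman and A. No. An information-theoretic justification for model pruning. \emph{AISTATS}, 2022.
\bibitem[Koike-Akino(2026)]{koike} T. Koike-Akino. Neural compression over equivalence classes: exact gauges and functional rate--distortion. arXiv:2611.07233, 2026.
\bibitem[Kosov and Zhukova(2026)]{kosov} E. Kosov and A. Zhukova. Nondegeneracy and regularity of polynomial pushforwards. arXiv:2608.01516, 2026.
\bibitem[Linder and Zamir(1994)]{lz94} T. Linder and R. Zamir. On the asymptotic tightness of the Shannon lower bound. \emph{IEEE Trans. Inf. Theory} 40, 1994.
\bibitem[Linder and Zamir(1999)]{lz99} T. Linder and R. Zamir. High-resolution source coding for non-difference distortion measures: the rate-distortion function. \emph{IEEE Trans. Inf. Theory} 45, 1999.
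\bibitem[Liu et al.(2024)]{liu} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. \emph{FOCS}, 2024.
\bibitem[Nualart(2006)]{nualart} D. Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.
\bibitem[Ordentlich and Polyanskiy(2024)]{op24} O. Ordentlich and Y. Polyanskiy. Optimal quantization for matrix multiplication. arXiv:2410.13780, 2024.
\bibitem[Ordentlich and Polyanskiy(2026)]{op26} O. Ordentlich and Y. Polyanskiy. High-rate quantized matrix multiplication II. arXiv:2605.13768, 2026.
\bibitem[Ou and B\"olcskei(2024)]{ou} W. Ou and H. B\"olcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378, 2024.
\bibitem[Theis et al.(2022)]{theis} L. Theis, T. Salimans, M. Hoffman and F. Mentzer. Lossy compression with Gaussian diffusion. arXiv:2206.08889, 2022.
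\bibitem[Yomdin and Comte(2004)]{yomdin} Y. Yomdin and G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Springer, 2004.
\end{thebibliography}

\appendix

\section{Lower bound for polynomial models}\label{app:lower}

Throughout the appendices, let
\[
G(\lambda)=\tfrac12\,\E\log\det(\Id+\lambda I_W).
\]
Its derivative with respect to $\log\lambda$ is $\frac12d(\lambda)$. Since $d$ is nondecreasing, $G$ is convex in $\log\lambda$. Also $d\le m$.

\subsection{Proof of Lemma~\ref{lem:area}}

Let $e_r$ be the $r$-th elementary symmetric polynomial in $s_1,\dots,s_m$, and fix $1\le r\le m$. Take independent standard Gaussian matrices $U\in\R^{m\times(r+1)}$ and $S\in\R^{r\times n}$. Define $\Psi(u)=SF(Uu)$ on the unit sphere $\mathbb S^r$.

A regular preimage of a point $y\in\R^r$ is a nonsingular solution of $|u|^2=1$ and $r$ equations of degree at most $k$. By B\'ezout's theorem there are at most $2k^r$ of them. The area formula therefore gives
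\[
\int_{\mathbb S^r}e^{-|\Psi|^2/2}\,|\det D\Psi|\le2k^r(2\pi)^{r/2}.
\]
For fixed $u$, the vector $W=Uu$ and the restriction $V\in\R^{m\times r}$ of $U$ to $u^\perp$ are independent and standard Gaussian. Writing $F,J$ for $F(W),J(W)$, we obtain
\begin{equation}\label{eq:kr}
|\mathbb S^r|\ \E\big[e^{-|SF|^2/2}\,|\det(SJV)|\big]\le2k^r(2\pi)^{r/2}.
\end{equation}

Put $a=(r+1)/2$. The mean absolute determinant of a standard Gaussian $r\times r$ matrix is $g_r=2^{r/2}\Gamma(a)/\sqrt\pi$, so $|\mathbb S^r|g_r=2(2\pi)^{r/2}$. Condition on $W$ and $V$, and let $X=JV$. The weight $e^{-|SF|^2/2}$ has mean $(1+|F|^2)^{-r/2}$, and it changes the covariance of each row of $S$ to $\Sigma=(\Id+FF^T)^{-1}$. Since $\Sigma=\Id-FF^T/(1+|F|^2)$, we have $\det(X^T\Sigma X)\ge\det(X^TX)/(1+|F|^2)$. Hence
\[
\E_S\big[e^{-|SF|^2/2}|\det SX|\big]\ge g_r(1+|F|^2)^{-a}\sqrt{\det X^TX}.
\]
In an eigenbasis of $I_W$, the Cauchy--Binet formula reads
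\[
\det X^TX=\sum_{|\alpha|=r}(\det V_\alpha)^2\prod_{i\in\alpha}s_i .
\]
By convexity of the Euclidean norm, $\E_V\sqrt{\det X^TX}\ge g_r\sqrt{e_r}$. Thus \eqref{eq:kr} yields
\[
\E\big[(1+|F|^2)^{-a}\sqrt{e_r}\big]\le k^r/g_r .
\]
Now use $x^ae^{-x/2}\le(2a/e)^a$ at $x=1+|F|^2$, and Stirling's bound $g_r\ge(2a/e)^a/\sqrt a$. This gives $\E[e^{-|F|^2/2}\sqrt{e_r}]\le k^r\sqrt{ea}$, which also holds for $r=0$. Since $\det(\Id+k^{-2}I_W)^{1/2}\le\sum_rk^{-r}\sqrt{e_r}$, the expectation $\mathcal A$ in the lemma is at most $2(m+1)^{3/2}$.

Finally, apply this bound to the map $(w_1,\dots,w_j)\mapsto(F(w_1),\dots,F(w_j))$, which also has degree $k$. We get $\mathcal A^j\le2(jm+1)^{3/2}$ for all $j$. So $\mathcal A\le1$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a reconstruction $\hat F$. For each value of $\hat F$, apply Lemma~\ref{lem:area} to the polynomial $\sqrt\lambda(F-\hat F)$. Combine this with the inequality $\mathrm{KL}(\pi\|\gamma)\ge\E_\pi\phi-\log\E_\gamma e^\phi$, where $\pi$ is the law of $W$ given $\hat F$. Averaging gives
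\begin{equation}\label{eq:lagr}
I(W;\hat F)+\frac\lambda2\,\E|F(W)-\hat F|^2\ge G(\lambda/k^2).
\end{equation}
We may assume $ek^2D<\E\tr I_W$. Let $\mu$ be the water level at distortion $ek^2D$, and take $\lambda=ek^2/\mu$. Since $\log(1+ex)\ge\log^+x+\min\{1,x\}$, the right side of \eqref{eq:lagr} is at least $\Rwf(ek^2D)+\lambda D/2$. The theorem follows.

\section{Achievability for polynomial models}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:info}}

For $0<t\le1$, let $\mathcal P_t$ be the law of $(A,\xi,Y)$, where $A\sim\mathcal N(0,(1-t)\Id)$, $\xi\sim\gamma$ and $Z$ are independent, $W=A+\sqrt t\,\xi$, and $Y$ is given by \eqref{eq:channel}. We state the basic inequality in the form that Appendix~\ref{app:algo} also needs.

\begin{lemma}\label{lem:vt}
Let $\psi(A,\xi,Y)\in\R^m$ be bounded, and continuously differentiable in $\xi$ with bounded derivative. Under $\mathcal P_t$,
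\[
\E\langle\xi,\psi\rangle\le\sqrt{b(t)}\,\|\psi\|_2+\sqrt m\,\|\nabla_\xi\psi\|_2 .
\]
\end{lemma}

\noindent\emph{Proof.} Take $P$ as in \eqref{eq:b} and put $B=\Id-P(W)$. Given $A$, the density $p$ of $(\xi,Y)$ satisfies $\nabla_\xi\log p=-\xi+\sqrt{\lambda t}\,J^TZ$. The field $pB\psi$ and its weak derivative in $\xi$ are integrable, so its divergence integrates to zero. This says that
\[
\E\langle\xi,\psi\rangle=\E\langle u,\psi\rangle+\E\tr(B\nabla_\xi\psi),\qquad u=(P\xi-\dv_\xi P)+\sqrt{\lambda t}\,BJ^TZ .
\]
The two parts of $u$ are orthogonal, because $Z$ is centered and independent of $(A,\xi)$. Every vector field $v\in H^1(\gamma)$ satisfies
\[
\E(\langle v,\xi\rangle-\dv v)^2\le\E|v|^2+\E|\nabla v|^2
\]
\citep[Proposition 1.3.1]{nualart}. Applying this to the columns of $P(A+\sqrt t\,\xi)$ shows that $\E|u|^2$ is at most the expectation in \eqref{eq:b}. Conclude with the Cauchy--Schwarz inequality and $|B|\le\sqrt m$. \hfill$\square$

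\medskip
Test functions of $(A,Y)$ alone give $\E|\E[\xi\mid A,Y]|^2\le b(t)$. Now let $X_s=\sqrt s\,W+\zeta$, with $\zeta\sim\gamma$ independent of $(W,Y)$. Then $I(X_s;Y)=I(X_s;W)-I(X_s;W\mid Y)$. By the I-MMSE formula \citep{guo}, the derivative in $s$ of each term on the right is half the corresponding minimum mean square error. Therefore
\[
\frac{d}{ds}I(X_s;Y)=\frac12\,\E\big|\E[W\mid X_s,Y]-\E[W\mid X_s]\big|^2 .
\]
Put $t=1/(1+s)$, $A=\E[W\mid X_s]$ and $\xi=(W-A)/\sqrt t$. Then $(A,\xi,Y)\sim\mathcal P_t$, so the right side is at most $tb(t)/2$. Since $|ds|=dt/t^2$, we get $I(X_s;Y)\le\cB(\lambda)$ for all $s$. As $s\to\infty$, $X_s/\sqrt s\to W$. Lower semicontinuity of mutual information proves Lemma~\ref{lem:info}.

\subsection{Proof of Lemma~\ref{lem:field}}

Put $\tau=\lambda t$. Integrals below are over $\mathbb S^2$ with the uniform probability measure. Let $\mathcal V_\nu$ be the space of polynomials of degree less than $\nu$ on $\mathbb S^2$. It has dimension $\nu^2$. By rotation invariance, its reproducing kernel equals $\nu^2$ on the diagonal, and hence is bounded by $\nu^2$. In particular,
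\begin{equation}\label{eq:eval}
|p(u)|^2\le\nu^2\int|p|^2\qquad\text{for all }p\in\mathcal V_\nu,\ u\in\mathbb S^2 .
\end{equation}

\paragraph{Step 1: a field on one sphere.}
Fix $U\in\R^{m\times3}$ and write $J_u=J(Uu)$. Choose an orthonormal basis $(v_i)$ of $\mathcal V_\nu\otimes\R^m$ such that $\tau\int\langle J_uv_i,J_uv_j\rangle=\omega_i\delta_{ij}$. Then $\sum_iv_i(u)v_i(u)^T=\nu^2\Id$ for each $u$. Define
\[
B_u=\frac1{\nu^2}\sum_i\frac{v_i(u)v_i(u)^T}{1+\omega_i},\qquad
P_u=\Id-B_u=\frac1{\nu^2}\sum_i\frac{\omega_i\,v_i(u)v_i(u)^T}{1+\omega_i}.
\]
These matrices lie between $0$ and $\Id$, and their entries belong to $\mathcal V_{2\nu-1}$. They do not depend on the choice of basis and are continuous in $U$.

For any vectors $x_i$ we have $|\sum_ix_iv_i(u)^T|^2\le\nu^2\sum_i|x_i|^2$. Apply this to $P_u$ and to $J_uB_u$, and integrate:
\begin{equation}\label{eq:sphere}
\int\big(|P_u|^2+\tau|J_uB_u|^2\big)\le\frac1{\nu^2}\sum_i\frac{\omega_i^2+\omega_i}{(1+\omega_i)^2}=\tau\int\tr(J_uB_uJ_u^T).
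\end{equation}

\paragraph{Step 2: a pointwise bound.}
Let $v=\sum_ic_iv_i/\sqrt{1+\omega_i}$. Because $J$ has degree at most $k-1$, the entries of $J_uv(u)$ lie in $\mathcal V_{\nu+k-1}$, a space of dimension $\rho\nu^2$. By \eqref{eq:eval},
\[
\frac{|v(u)|^2}{\nu^2}+\frac{\tau|J_uv(u)|^2}{\rho\nu^2}\le\int\big(|v|^2+\tau|Jv|^2\big)=|c|^2 .
\]
Let $E$ be the matrix with columns $v_i(u)/(\nu\sqrt{1+\omega_i})$. The last display says that $E^T(\Id+\frac\tau\rho J_u^TJ_u)E\preceq\Id$. Since $B_u=EE^T$, it follows that
\[
B_u\preceq\big(\Id+\tfrac\tau\rho J_u^TJ_u\big)^{-1}.
\]
Now let $U$ be standard Gaussian and let $u$ be uniform and independent of $U$. Then $W=Uu\sim\gamma$, and \eqref{eq:sphere} gives
\begin{equation}\label{eq:sphere2}
\E\big[|P_u|^2+\tau|J_uB_u|^2\big]\le\rho\,d(\tau/\rho).
\end{equation}

\paragraph{Step 3: averaging over spheres.}
Define $P(W)=\E[P_u\mid W]$. By Jensen's inequality, $\E|P|^2\le\E|P_u|^2$ and $\E|J(\Id-P)|^2\le\E|J_uB_u|^2$. We claim that
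\begin{equation}\label{eq:gain}
\E|P|^2+\E|\nabla P|^2\le(2\nu-1)^2\,\E|P_u|^2 .
\end{equation}
Let $p(U,u)$ be an entry of $P_u$, and let $\bar p$ be the same entry of $P$. Let $h=\sum_jh_j$ be a polynomial on $\R^m$, split by Hermite degree. Then
\[
\E[h(Uu)h(Uu')]=\sum_j\|h_j\|_2^2\,\langle u,u'\rangle^j .
\]
For independent uniform $u,u'\in\mathbb S^2$, the inner product $\langle u,u'\rangle$ is uniform on $[-1,1]$. So if $\kappa$ is the reproducing kernel of $\mathcal V_{2\nu-1}$, the projection of $u\mapsto h(Uu)$ onto that space has mean squared norm
\[
\sum_j\|h_j\|_2^2\iint\kappa(u,u')\langle u,u'\rangle^j\le(2\nu-1)^2\sum_j\frac{\|h_j\|_2^2}{j+1}.
\]
Since $p(U,\cdot)\in\mathcal V_{2\nu-1}$, the Cauchy--Schwarz inequality gives
\[
\E[\bar p\,h]=\E\int p(U,u)h(Uu)\le(2\nu-1)\,\|p\|_2\Big(\sum_j\frac{\|h_j\|_2^2}{j+1}\Big)^{1/2}.
\]
Take $h=\sum_{j\le j_0}(j+1)\bar p_j$ and let $j_0\to\infty$. This yields $\sum_j(j+1)\|\bar p_j\|_2^2\le(2\nu-1)^2\|p\|_2^2$. The left side is the squared $H^1(\gamma)$ norm of $\bar p$, so \eqref{eq:gain} holds.

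It follows that $\E|P|^2+t\E|\nabla P|^2\le(1-t+t(2\nu-1)^2)\,\E|P_u|^2$. Together with \eqref{eq:sphere2}, this proves the lemma.

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{The rate of the channel.}
Note that $G(\lambda)=\frac12\int_0^1d(\lambda t)\,dt/t$. Lemma~\ref{lem:field} with $\nu=1$ gives
\begin{equation}\label{eq:B1}
\cB(\lambda)\le k^2G(\lambda/k^2).
\end{equation}
Next we let $\nu$ depend on $t$. For $t\le k^{-2}$, put $x=(k^2t)^{1/3}$ and $\nu=\lceil k/x\rceil$. Then $b(t)\le(1+8x)(1+x)^2d(\lambda t)$, and
\[
\int_0^{k^{-2}}\big((1+8x)(1+x)^2-1\big)\frac{dt}t=3\int_0^1(10+17x+8x^2)\,dx\le64 .
\]
For $t>k^{-2}$, the choice $\nu=k$ gives $b(t)\le20k^2t\,d(\lambda)$, and we also have $b(t)\le m$. Hence
\begin{equation}\label{eq:B2}
\cB(\lambda)\le G(\lambda)+32\,d(\lambda)+\min\{10k^2d(\lambda),\ m\log k\}.
\end{equation}

\paragraph{The distortion of the channel.}
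We have $\iota'=\frac12\mmse$, and $\mmse$ is nonincreasing. By Lemma~\ref{lem:info},
\begin{equation}\label{eq:mm1}
\lambda\mmse(\lambda)\le2\iota(\lambda)\le2\cB(\lambda).
\end{equation}
Applying \eqref{eq:lagr} to $\hat F=\E[F(W)\mid Y]$ gives $(\lambda\iota(\lambda))'\ge G(\lambda/k^2)$. By convexity in $\log\lambda$,
\[
\iota(\lambda)\ge\int_0^1G(x\lambda/k^2)\,dx\ge G\big(\lambda/(ek^2)\big).
\]
Therefore
\[
\tfrac\lambda4\mmse(\lambda)\le\iota(\lambda)-\iota(\lambda/2)\le\cB(\lambda)-G(\lambda)+\tfrac12d(\lambda)\log(2ek^2).
\]
With \eqref{eq:B2}, this gives
\begin{equation}\label{eq:mm2}
\lambda\mmse(\lambda)\le\min\{172k^2d(\lambda),\ m(132+8\log k)\}.
\end{equation}

\paragraph{The choice of $\lambda$.}
Write $r=\Rwf(D)$. If $r=0$, then $D\ge\E\tr I_W\ge\operatorname{Var}F(W)$ by the Gaussian Poincar\'e inequality, so $R(D)=0$. Assume $r>0$, and let $\mu$ be the water level. The inequality $\log(1+\lambda s)\le\log^+(s/\mu)+\lambda\min\{s,\mu\}$ shows that
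\begin{equation}\label{eq:Gwf}
G(\lambda)\le r+\lambda D/2\qquad\text{for all }\lambda>0.
\end{equation}
In each case we bound $\cB(\lambda)$ and $\mmse(\lambda)$, and use $R(\mmse(\lambda))\le\cB(\lambda)$.

(a) Choose $\lambda_0$ with $G(\lambda_0)=r$. Convexity and \eqref{eq:Gwf} give
\[
r+\tfrac12d(\lambda_0)\le G(e\lambda_0)\le r+\tfrac12e\lambda_0D,
\]
so $d(\lambda_0)\le e\lambda_0D$. Take $\lambda=e^{-84k^2}\lambda_0$. By \eqref{eq:B2} and convexity, $\cB(\lambda)\le G(\lambda)+42k^2d(\lambda)\le G(\lambda_0)=r$. By \eqref{eq:mm2}, $\mmse(\lambda)\le172k^2e^{84k^2+1}D\le e^{91k^2}D$.

(b) Take $\lambda=2k^2r/D$. By \eqref{eq:B1} and \eqref{eq:Gwf}, $\cB(\lambda)\le2k^2r$. By \eqref{eq:mm1}, $\mmse(\lambda)\le2D$.

(c) Take $\lambda=am/D$ with $a=132+8\log k$. Then $\mmse(\lambda)\le D$ by \eqref{eq:mm2}. Also $G(\lambda)\le G(m/D)+\frac m2\log a\le r+\frac m2\log(ea)$. Substituting in \eqref{eq:B2} gives the stated bound.

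\section{Proof of Theorem~\ref{thm:algo}}\label{app:algo}

\subsection{The ideal process}

Consider the process in which the vector $O$ of each round is drawn after step 1, from the density $q(\cdot)=\frac1N\sum_iM(\xi_i,\cdot)$ with respect to $\gamma$. Equivalently, $i$ is uniform and $O=\sqrt\eta\,\xi_i+\sqrt{1-\eta}\,\zeta$ with a fresh $\zeta\sim\gamma$. Call this the \emph{ideal process}.

In this process, $(A,\xi,Y)\sim\mathcal P_t$ before and after every round. This holds initially. The Metropolis chain is reversible for the law of $\xi$ given $(A,Y)$, so $(A,\xi_i,Y)\sim\mathcal P_t$ for each $i$, and also for a uniform $i$. In step 3, the pair formed by $O$ and the new $\xi$ is an orthogonal transformation of $(\xi_i,\zeta)$, and the weight vector $A+\sqrt t\,\xi_i$ is unchanged. The new triple therefore has law $\mathcal P_{(1-\eta)t}$. In particular, each $\xi_i$ and each $O$ is standard Gaussian.

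Let $W'=A+\sqrt t\,\xi$ be the final weight vector. The pairs $(W',Y)$ and $(W,Y)$ have the same law. Comparing both $F(W')$ and $F(W)$ with $\E[F(W)\mid Y]$ gives $\|F(W')-F(W)\|_2\le2\sqrt D$. The final $t$ is at most $1/(200H)$, so the Poincar\'e inequality gives $\|F(\hat W)-F(W')\|_2^2\le2t\Lambda\le D/100$. The ideal distortion is thus at most $4.41D$.

We will also use a fourth moment bound. Let $\xi_\alpha=\xi\cos\alpha+\zeta\sin\alpha$. For each $\alpha$, the vectors $\xi_\alpha$ and $\partial_\alpha\xi_\alpha$ are independent and standard Gaussian. Integrating the derivative and using $\E|J(W)V|^4\le3\Lambda^2$, we get
\begin{equation}\label{eq:four}
\E\big|F(A+\sqrt t\,\xi_\alpha)-F(A+\sqrt t\,\xi)\big|^4\le3\alpha^4\Lambda^2 .
\end{equation}

\subsection{Retraining shortens the average iterate}

\begin{lemma}\label{lem:avg}
In a round of the ideal process that starts at scale $t$, the average $\bar\xi=\frac1N\sum_i\xi_i$ satisfies $\E|\bar\xi|^2\le b(t)+C/H$.
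\end{lemma}

\noindent\emph{Proof.} Let $\mathcal K$ be the Markov operator of one Metropolis step, acting on $L^2(\mathcal P_t;\R^m)$ with inner product $(\cdot,\cdot)$. It is self-adjoint, and its spectrum lies in $[0,1]$ because the chain is lazy. Let $h=\xi\,\mathbf 1\{|\xi|\le H^3\}$, so that $\|\xi-h\|_2\le\sqrt3\,m/H^3$. Fix $j\ge H^{16}$, and put $g=\mathcal K^jh$ and $x=(h,g)$. Then $|g|\le H^3$ everywhere. By the spectral theorem,
\[
\|g\|_2^2\le x\le m,\qquad (g,g-\mathcal Kg)\le m/j .
\]

Let $\Delta$ be the change in $\sqrt\lambda F$ caused by a proposal $\xi^*$. It is independent of $Z$, and $\mathcal L(\xi)-\mathcal L(\xi^*)=\langle Z,\Delta\rangle-\frac12|\Delta|^2$. The acceptance probability $p_{\rm acc}$ is below $1/(2e)$ only if $|\Delta|>1$ or $|\langle Z,\Delta\rangle|>\frac12$. By Markov's inequality and \eqref{eq:four}, this has probability at most $49\,\E|\Delta|^4\le CH^2\theta^4$. Since $(g,g-\mathcal Kg)=\frac12\E[p_{\rm acc}|g(\xi^*)-g(\xi)|^2]$, we get
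\[
\mathcal E:=\E|g(\xi^*)-g(\xi)|^2\le C\big(m/j+H^8\theta^4\big)\le CH^{-15}.
\]

Define $\psi(\xi)=\E_\zeta\,g(\xi^*)$, with $(A,Y)$ held fixed. Then $\|\psi-g\|_2^2\le\mathcal E$. Gaussian integration by parts gives
\[
\nabla_\xi\psi=\cot\theta\ \E_\zeta\big[(g(\xi^*)-g(\xi))\,\zeta^T\big].
\]
By Bessel's inequality, $\|\nabla_\xi\psi\|_2^2\le\mathcal E/\theta^2\le CH^{-3}$. Apply Lemma~\ref{lem:vt} to $\psi$, and use $b(t)\le m\le H$:
\[
x\le(\xi,\psi)+C/H\le\sqrt{b(t)\,x}+C/H .
\]
Hence $x\le b(t)+C/H$, and so $(\xi,\mathcal K^j\xi)\le b(t)+C/H$.

Now $\E|\bar\xi|^2$ is the average of $(\xi,\mathcal K^{|i-i'|}\xi)$ over all pairs $i,i'\le N$. At most a fraction $2H^{-2}$ of the pairs have $|i-i'|<H^{16}$, and each of those terms is at most $m$. The lemma follows. \hfill$\square$

\subsection{The total score}

Mehler's formula is $M(\xi,o)=\sum_\alpha\eta^{|\alpha|/2}h_\alpha(\xi)h_\alpha(o)$, where the $h_\alpha$ are the orthonormal Hermite polynomials. So $q=1+q_1+q_2$, where $q_1(o)=\sqrt\eta\,\langle\bar\xi,o\rangle$ and $q_2$ collects the degrees above one. Each $\xi_i$ is standard Gaussian, so convexity gives
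\[
\E\int q_2^2\,d\gamma\le\sum_{j\ge2}(m\eta)^j\le2(m\eta)^2,\qquad \E\int|q_1|^3\,d\gamma\le C(m\eta)^{3/2}.
\]
For $q\ge0$ we have $q\log q-q+1\le\frac12(q-1)^2+\frac12(1-q)_+^3$. Also $(1-q)_+^3\le8|q_1|^3+4q_2^2$. Since $q_1$ and $q_2$ are orthogonal, the score of an ideal round satisfies
\[
\E\log q(O)=\E\int q\log q\,d\gamma\le\frac\eta2\,\E|\bar\xi|^2+C(m\eta)^{3/2}.
\]
The rounds start at the scales $t_l=(1-\eta)^l$. Because $b$ is nondecreasing, $\eta b(t_l)\le\int_{t_l}^{t_{l-1}}b(t)\,dt/t$ for $l\ge1$. Sum over the rounds, using Lemma~\ref{lem:avg} and $T\eta\le C\log H$:
\begin{equation}\label{eq:score}
\E\sum_{\text{rounds}}\log q\le\cB(\lambda)+C .
\end{equation}

Cut the ideal process into blocks by the encoder's stopping rule. Every block except the last has $\log\Pi\ge\log Q$. From any fixed round to the end, the product of the reciprocal scores has mean one. By a union bound, the last block has $\log\Pi\le-s$ with probability at most $Te^{-s}$. Its expected $\log\Pi$ is therefore at least $-\log T-1$. With \eqref{eq:score}, this gives
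\[
\E[\text{number of blocks}]\le1+\frac{\cB(\lambda)+\log T+C}{\log Q}.
\]
Recording a block in whole bits costs at most $\log(2QT^2)\le(1+\epsilon)\log Q$ nats. The message is self-delimiting, because the block lengths add up to $T$. So the ideal process obeys the length bound of the theorem.

\subsection{The encoder follows the ideal process}

Fix the state at the start of a block. The ideal law of the block has density $\Pi$ with respect to the law of a candidate. A candidate is therefore accepted with probability $p\le1/(2Q)$. The sub-probability law of the accepted block, relative to the law of a candidate, has density
\[
\frac{\min\{\Pi,2Q\}}{2Q}\sum_{j=0}^{QT-1}(1-p)^j\ge(1-e^{-T/2})\min\{\Pi,2Q\}.
\]
If all scores are at most $2$, then $\Pi\le2Q$. On such paths the law of the encoder's run dominates $(1-e^{-T/2})^T$ times the ideal law.

The explicit form of $M$ gives $\log M(\xi,o)\le m\eta+2\sqrt\eta\,|\xi||o|$. A score can thus exceed $2$ only if $|O|^2$ or some $|\xi_i|^2$ exceeds $H^4/4$. A standard Gaussian vector does so with probability at most $2^{m/2}e^{-H^4/16}$. So the encoder and the ideal process can be coupled to agree except with probability
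\[
Te^{-T/2}+T(N+1)2^{m/2}e^{-H^4/16}\le e^{-H}.
\]

On the exceptional event the length is at most $2T\log Q+1$, which adds at most $C\log Q$ to the mean. Because of the flag bit, the distortion on that event is at most $|F(W)-F(W^0)|^2$. By the Cauchy--Schwarz inequality and \eqref{eq:four} with $t=1$ and $\alpha=\pi/2$, this adds at most $5\Lambda e^{-H/2}\le D/2$. The total distortion is below $5D$. Finally, the encoder takes at most $QT^3N\le H^{C/\epsilon}$ Metropolis steps. This proves Theorem~\ref{thm:algo}.

\subsection{Proof of Corollary~\ref{cor:algo}}

If $\Rwf(D)=0$, the output $W^0$ suffices. Otherwise, the proof of Theorem~\ref{thm:upper} bounds both $\cB(\lambda)$ and $\mmse(\lambda)$, so Theorem~\ref{thm:algo} applies. Since $r\le G(1/\mu)$ and $D\le m\mu$, we have $\lambda_0\le m/D$ and $r\le m\Lambda/(2D)$. In all three cases $\lambda\Lambda$ is therefore polynomial in $k$, $m$ and $\Lambda/D$. For the last statement, use case (a) at distortion $ek^2D$ together with Theorem~\ref{thm:lower}.

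\section{Proofs for neural networks}\label{app:nets}

In this appendix, constants may depend on $L$ and $\sigma$.

\subsection{Reduction to polynomial models}

Let $\alpha_j$ be the squared $L^2$ norm of the part of $F$ of Hermite degree $j$. Let $F_k$ be the sum of the parts of degree at most $k$, and let $J_k$ be its derivative. Put
\[
\delta_k=\sum_{j>k}j\alpha_j=\E|J-J_k|^2\ \ge\ \E|F-F_k|^2 .
\]

\begin{lemma}\label{lem:trunc}
If $\delta_k\le D/16$, then
\[
R(D)\ge\Rwf(16ek^2D),\qquad R(20D)\le2k^2\Rwf(D),
\]
and $|R(D)-\Rwf(D)|\le Cm\log(2k)$. If moreover $F$ is locally Lipschitz with values in $\R^n$ and $r=\Rwf(D)>0$, then $\lambda=k^2r/(5D)$ satisfies $\cB(\lambda)\le2k^2r$ and $\mmse(\lambda)\le20D$.
\end{lemma}

\noindent\emph{Proof.} A superscript $k$ refers to the model $F_k$. By the triangle inequality, exchanging $F$ and $F_k$ changes the square root of the optimal distortion at a given rate by at most $\sqrt{\delta_k}$. By \eqref{eq:cond}, the same holds for water-filling. Theorems~\ref{thm:lower} and~\ref{thm:upper} now give
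\begin{align*}
R(D)&\ge R^k(4D)\ge\Rwf^k(4ek^2D)\ge\Rwf(16ek^2D),\\
R(20D)&\le R^k(8D)\le2k^2\Rwf^k(4D)\le2k^2\Rwf(D),\\
R(D)&\le R^k(D/4)\le\Rwf(D/16)+Cm\log(2k).
\end{align*}
The additive bound follows from the first and third lines and \eqref{eq:scale}. For the last statement, insert $|J(\Id-P)|^2\le2|J_k(\Id-P)|^2+2|J-J_k|^2$ in \eqref{eq:b}. With \eqref{eq:B1} and \eqref{eq:Gwf} for $F_k$, this gives
\[
\cB(\lambda)\le\cB^k(2\lambda)+\lambda\delta_k\le k^2r+5\lambda D=2k^2r .
\]
Then apply \eqref{eq:mm1}, which does not require $F$ to be a polynomial. \hfill$\square$

\medskip
To estimate $\delta_k$, let $W_\theta=W\cos\theta+V\sin\theta$. The process $\theta\mapsto F(W_\theta)$ is stationary, and
\begin{equation}\label{eq:spec}
\E\langle F(W),F(W_\theta)\rangle=\sum_j\alpha_j\cos^j\theta=\sum_j\alpha_j\,\E e^{i\theta S_j},
\end{equation}
where $S_j$ is a sum of $j$ independent random signs. This identifies its spectral measure.

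Below we fix an input $x$ and regard each neuron as a function of $\theta$. We repeatedly use the following fact. If $z\in\R^n$ is standard Gaussian and independent of $y$, then for $q\ge2$
\begin{equation}\label{eq:row}
\big\|\langle z,y\rangle/\sqrt n\big\|_q\le\sqrt q\,\max_j\|y_j\|_q .
\end{equation}
For instance, $\sigma'$ is bounded for both kinds of activation, so induction on the layers gives $\|\partial_\theta g^L_i\|_4\le C$. Hence $\Lambda^2\le\E|J(W)V|^4\le C$. It follows that the value of $\lambda$ in Lemma~\ref{lem:trunc} allows $H$ to be polynomial in $k$, $m$ and $1/D$.

\subsection{Proof of Theorem~\ref{thm:nets}(a)}

We claim that every preactivation or activation $y$ satisfies
\begin{equation}\label{eq:jets}
\|\partial_\theta^py\|_q\le\big(Kq(p+1)\big)^{K(p+1)}\qquad(p\ge0,\ q\ge2),
\end{equation}
where $K$ depends only on the layer and on $\sigma$. Derivatives of the first preactivations are Gaussian with variance at most $2$, so they satisfy \eqref{eq:jets}.

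Suppose that $g$ satisfies \eqref{eq:jets}. For $p\ge1$, Fa\`a di Bruno's formula writes $\partial^p\sigma(g)$ as a sum of at most $p^p$ terms $\sigma^{(j)}(g)\prod_{i\le j}\partial^{p_i}g$, where $p_i\ge1$ and $\sum_ip_i=p$. By H\"older's inequality, each term has $L^q$ norm at most $(ap)^{ap}(Kq(p+1)^2)^{2Kp}$. For $p=0$ we use the linear growth of $\sigma$. So $\sigma(g)$ satisfies \eqref{eq:jets} with a larger $K$.

For the next linear layer, apply the Leibniz rule. Each derivative of a row of weights is standard Gaussian and independent of the earlier layers. By \eqref{eq:row}, the bound grows by at most a factor $2^p\sqrt q$, plus $\sqrt q$ for the bias. This proves the claim.

By \eqref{eq:spec}, \eqref{eq:jets} and $\E S_j^{2p}\ge j^p$,
\[
\sum_jj^p\alpha_j\le\E|\partial_\theta^pF(W_\theta)|^2\le(Cp)^{Cp}.
\]
Hence $\delta_k\le k^{1-p}(Cp)^{Cp}$. Take $p=1+\lceil\log(16/D)\rceil$ and $k=\lceil e(Cp)^{2C}\rceil$. Then $\delta_k\le e^{1-p}\le D/16$, and $k$ is at most a power of $\log(1/D)$. Lemma~\ref{lem:trunc} and Theorem~\ref{thm:algo} complete the proof.

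\subsection{Proof of Theorem~\ref{thm:nets}(b)}

For a neuron $y$, put $\Delta y=y(\theta)-y(0)$ and $\mathcal Ry=\Delta y-\theta y'(0)$. We claim that for $0<\theta\le1$,
\begin{equation}\label{eq:relu}
\|y(0)\|_3\le C,\qquad\|\Delta y\|_3\le C\theta,\qquad\|\mathcal Ry\|_2\le C\theta^{3/2}.
\end{equation}
This is clear for the first preactivations. A linear layer preserves \eqref{eq:relu}, by \eqref{eq:row} and the identities
\begin{align*}
\Delta\langle z,y\rangle&=\langle z(\theta),\Delta y\rangle+\langle\Delta z,y(0)\rangle,\\
\mathcal R\langle z,y\rangle&=\langle z(0),\mathcal Ry\rangle+\langle\Delta z,\Delta y\rangle+\langle\mathcal Rz,y(0)\rangle .
\end{align*}
For the activation, the first two bounds hold because the ReLU is Lipschitz. For the third,
\[
|\mathcal R\sigma(g)|\le|\mathcal Rg|+|\Delta g|\,\mathbf 1\{|g(0)|\le|\Delta g|\}.
\]
Given the earlier layers, $(g(0),\Delta g)$ is a centered Gaussian pair. The variance of $g(0)$ is at least $1$, because of the bias. Let $v^2$ be the variance of $\Delta g$. We check that the last term has conditional second moment at most $Cv^3$. This is trivial if $v>\frac12$. Otherwise write $\Delta g=a\,g(0)+\zeta$, with $|a|\le\frac12$ and $\zeta$ independent of $g(0)$. On the event in question, both $|g(0)|$ and $|\Delta g|$ are at most $2|\zeta|$. The density of $g(0)$ is bounded, so the moment is at most $C\E|\zeta|^3\le Cv^3$. Since $\E v^3\le C\|\Delta g\|_3^3\le C\theta^3$, the claim follows. Consequently
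\begin{equation}\label{eq:rem}
\E\big|F(W_\theta)-F(W)-\theta J(W)V\big|^2\le C\theta^3 .
\end{equation}

For the lower bound, let $\hat F$ be obtained from $W_\theta$ by a channel with distortion $D$, and put $\hat G=(\hat F-F(W))/\theta$. Then $I(V;\hat G\mid W)\le I(W_\theta;\hat F)$. By \eqref{eq:rem}, $\E|J(W)V-\hat G|^2\le2D/\theta^2+C\theta$. Take $\theta=D^{1/3}$ and use \eqref{eq:cond}.

For the upper bound, \eqref{eq:spec} shows that the left side of \eqref{eq:rem} equals
\[
\sum_j\alpha_j\,\E\big|e^{i\theta S_j}-1-i\theta S_j\big|^2\ge\sum_j\alpha_j\big(\theta\sqrt j-2\big)_+^2 .
\]
For $k\ge16$, the choice $\theta=4/\sqrt k$ gives $\delta_k\le C/\sqrt k$. Apply Lemma~\ref{lem:trunc} and Theorem~\ref{thm:algo} with $k=\lceil CD^{-2}\rceil$.

\subsection{Details of the examples}

\paragraph{Example~\ref{ex:cheb}.}
Let $H_0$ be the discrete conditional entropy of $W$ given $F(W)$. By a change of variables, $F(W)$ has differential entropy $h(F(W))=h(W)+\E\log|F'(W)|-H_0$. A scalar source with finite variance and finite differential entropy $h$ has $R(D)=h-\frac12\log(2\pi eD)+o(1)$ as $D\to0$ \citep{lz94}. Directly from its definition, $\Rwf(D)=\E\log|F'(W)|-\frac12\log D+o(1)$. Hence $\Dwf(R)/D(R)\to e^{2H_0}$, and $H_0\le\log k$.

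Put $a=\log k$ and condition on $|W|<a$, an event of probability $1-o(1)$. Write $W=a\cos\phi$ with $\phi\in(0,\pi)$. For large $k$ the density of $\phi$ is at most $a$. The variable $\arccos F(W)\in[0,\pi]$ is a piecewise linear function of $\phi$ with slopes $\pm k$. The conditional entropy of $\phi$ given this variable is therefore at least $\log k-\log(\pi a)$. So $H_0\ge(1-o(1))\log k$.

\paragraph{Example~\ref{ex:relu}.}
Write $f(x)=n_1^{-1/2}\sum_ja_j\sigma(w_jx+\beta_j)+\beta$. Then $\E|f'(x)-f'(x')|^2\le C|x-x'|$. Piecewise linear interpolation on $j$ equal intervals thus has mean squared error at most $Cj^{-3}$. It follows that the $j$-th eigenvalue of the covariance operator of $f$ is at most $Cj^{-4}$. A Gaussian source has the largest rate distortion function for a given covariance, so $R(D)\le CD^{-1/3}$.

The nonzero eigenvalues of $I_W$ are those of $JJ^T$. Keeping only the derivatives in the biases $\beta_j$ with $w_j>0$ gives
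\[
JJ^T\succeq\frac1{n_1}\sum_{j:\,w_j>0}a_j^2\,\chi_j\otimes\chi_j,\qquad\chi_j(x)=\mathbf 1\{x>-\beta_j/w_j\}.
\]
By the law of large numbers, the right side converges in Hilbert--Schmidt norm. The thresholds have a Cauchy law, whose density is bounded below on $[-1,1]$. So the limit dominates a multiple of the Brownian kernel $1+\min\{x,x'\}$, whose $j$-th eigenvalue is of order $j^{-2}$.

For each fixed $j$ and large $n_1$, the matrix $I_W$ therefore has $j$ eigenvalues above $cj^{-2}$ with probability at least $\frac12$. The water level $cj^{-2}/e$ then gives rate at least $j/4$ and distortion at least $c/(2ej)$. Taking $j=\lfloor c/(2eD)\rfloor$ proves the claim.

\end{document}
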